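# On the Chvátal Rank of the IIS Relaxation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard relaxation of the maximum feasible subsystem problem has one constraint for each *Irreducible Infeasible Subsystem* (IIS) of a given linear system. We ask how many rounds of Chvátal–Gomory cuts turn this relaxation into the *Feasible Subsystem polytope*. For systems of $m$ inequalities in a fixed number $n\ge 2$ of variables, we determine the worst case up to logarithmic factors: it lies between $\Omega\big((m/\log m)^{3/2-1/(2n)}\big)$ and $O\big(m^{3/2-1/(2n)}\log m\big)$. Thus the Chvátal rank can be superlinear already for halfplanes, where every IIS has at most three elements. The lower bound persists after adding all rank inequalities, and even all valid inequalities with integer coefficients of absolute value at most $2^{cm/\log m}$, for a constant $c=c(n)>0$. Both bounds are governed by the discrepancy of halfspaces.

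**Key words.** Infeasible linear systems – Feasible Subsystem polytope – rank inequalities – Chvátal rank – discrepancy

## 1 Introduction

This paper concerns the strength of cutting planes for the following problem.

MAX FS: *Among the feasible subsystems of an infeasible system $\Sigma:\{Ax\le b\}$ of $m$ inequalities in $n$ variables, find one of largest cardinality or, more generally, of largest weight.*

The *Feasible Subsystem polytope* $P_{FS}(\Sigma)$ has the incidence vectors of the feasible subsystems as its vertices. A subsystem is feasible exactly when it contains no minimal infeasible subsystem, or IIS. Hence $P_{FS}(\Sigma)$ is the integer hull of the *IIS relaxation*

$$Q(\Sigma):=\Big\{y\in[0,1]^m \;\Big|\; \sum_{i\in C}y_i\le |C|-1\ \text{ for every IIS } C\Big\}.$$

This relaxation, in its covering form, underlies exact algorithms for MAX FS [13, 14] and for halfspace depth [5].

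Parker [12] proved that the IIS-inequalities define facets. Amaldi, Pfetsch and Trotter [3] gave a geometric proof. They also showed that generalized antiwebs, which supply many facets of stable set polytopes, supply only two types of rank facets here, and they asked about other rank facets and facets with larger coefficients. These results raise the question of how far $Q(\Sigma)$ is from $P_{FS}(\Sigma)$, and how much further classes of facets can help. The question is especially natural for fixed $n$. Then IISs have at most $n+1$ elements, there are only $O(m^n)$ maximal feasible subsystems, and MAX FS is solvable in polynomial time.

A classical measure of the distance from a relaxation to its integer hull is the *Chvátal rank* [7]. Chvátal, Cook and Hartmann [8] proved lower bounds, at most linear in the dimension, for several combinatorial relaxations. Eisenbrand and Schulz [9] showed that every polytope in $[0,1]^m$ has rank $O(m^2\log m)$. Rothvoß and Sanità [15] obtained rank $\Omega(m^2)$ for the convex hull of a knapsack polytope and one fractional point. We know of no earlier bounds specific to $Q(\Sigma)$ for fixed $n\ge2$, and of no earlier superlinear bound for covering relaxations with boundedly many ones per row.

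Put
$$\alpha:=\frac12-\frac1{2n}.$$
We prove that, for fixed $n\ge2$, the largest Chvátal rank of $Q(\Sigma)$ is $m^{1+\alpha}$ up to logarithmic factors. In the plane the exponent is $5/4$. Moreover, no class of inequalities with coefficients bounded by $2^{cm/\log m}$, for a suitable $c=c(n)>0$, lowers this exponent. In particular, even a complete list of the rank facets would leave it unchanged.

Section 2 contains the upper bound. In Section 3 we associate a lattice with halfspaces cutting a grid, and find a vector whose multiples stay far from this lattice over an exponentially long range. In Section 4 we encode the lattice and the vector in one infeasible system and derive the lower bound. The appendix proves a known estimate used in Section 3.

Throughout, $n\ge 2$ is fixed and implied constants may depend on it. Logarithms are binary, and $[m]:=\{1,\dots,m\}$. We assume that no single inequality of $\Sigma$ is infeasible. The set of inequalities satisfied by $x\in\mathbb R^n$ is denoted by $S(x)\subseteq[m]$.

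## 2 Closures of the IIS Relaxation

We begin with the facts needed about cutting planes. The *Chvátal closure* of a nonempty rational polytope $Q\subseteq\mathbb R^m$ is
$$Q':=\Big\{y \;\Big|\; wy\le\big\lfloor \max_{z\in Q}wz\big\rfloor\ \text{ for all } w\in\mathbb Z^m\Big\},$$
and $\emptyset':=\emptyset$. Let $Q^{(0)}:=Q$ and $Q^{(t+1)}:=(Q^{(t)})'$. The *Chvátal rank* of $Q$ is the least $t$ for which $Q^{(t)}$ is the integer hull of $Q$. Among polytopes with the same integer hull, the rank is monotone under inclusion.

**Theorem 1 (Schrijver [16, Section 23.1]).** *If $Q$ is a rational polytope, then so is $Q'$, and $F'=Q'\cap F$ for every face $F$ of $Q$.*

**Theorem 2 (Matoušek [11]).** *Let $n>1$ and $C$ be constants. Suppose that a set system on at most $m$ elements has at most $Cs^n$ distinct traces on every set of $s\ge1$ elements. Then the elements can be given signs $\pm1$ so that the sum over each set of the system has absolute value $O(m^{1/2-1/(2n)})$.*

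An arrangement of $s$ hyperplanes in $\mathbb R^n$ has $O(s^n)$ faces. Hence there is a positive integer $\Delta=O(m^\alpha)$ such that every $J\subseteq[m]$ has a signing $\chi\in\{\pm1\}^J$ with
$$\Big|\sum_{i\in J\cap S(x)}\chi_i\Big|\le\Delta\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

Our upper bound follows the double induction of Eisenbrand and Schulz [9], from which the next lemma is taken. The additional ingredient is to split the objective function by means of (1), as in the rounding method of [10].

**Lemma 1.** *Let $Q\subseteq[0,1]^m$ be a rational polytope, $F$ a face of the cube, $i\in[m]$, $w\in\mathbb Z^m$ and $\beta\in\mathbb Z$. Suppose that $wy\le\beta$ on $Q\cap F$, with strict inequality whenever $y_i\in\{0,1\}$. Then $wy\le\beta-1$ on $Q^{(2)}\cap F$.*

*Proof.* On the face $Q\cap F\cap\{wy=\beta\}$ of $Q$ we have $0<y_i<1$, so its closure is empty. By Theorem 1, $wy<\beta$ on $Q'\cap F$. Therefore $wy\le\beta-1$ on $(Q'\cap F)'=Q^{(2)}\cap F$. □

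**Theorem 3.** *For fixed $n\ge2$ and every infeasible system $\Sigma$ of $m$ inequalities in $n$ variables, $Q(\Sigma)$ has Chvátal rank $O(m^{1+\alpha}\log m)$.*

*Proof.* Write $Q:=Q(\Sigma)$. For $w\in\mathbb Z^m_{\ge0}$ let $\ell(w):=\|w\|_1$ if $w\in\{0,1\}^m$, and $\ell(w):=m+\lceil\log\|w\|_\infty\rceil$ otherwise.

Let $F$ be the face of the cube that fixes the coordinates in $F_0$ to $0$ and those in $F_1$ to $1$. If $F_1$ is infeasible, then $Q\cap F=\emptyset$. Otherwise let $\gamma_F(w)$ be the maximum of $wy$ over $P_{FS}(\Sigma)\cap F$. We claim that
$$wy\le\gamma_F(w)\ \text{ on }\ Q^{(t)}\cap F,\qquad t:=2\Delta\,(\dim F+\ell(w)).$$

We use induction on $\dim F+\ell(w)$. The claim is clear if $\dim F=0$ or $w=0$. Otherwise put $s:=t-2\Delta$ and choose a free coordinate $i$ of $F$. By induction, $wy\le\gamma_F(w)$ holds at the points of $Q^{(s)}\cap F$ with $y_i\in\{0,1\}$. We show that
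$$wy\le\gamma_F(w)+\Delta\quad\text{on }Q^{(s)}\cap F.\tag{2}$$

If $w\in\{0,1\}^m$, change one entry from $1$ to $0$ and apply the induction hypothesis. This gives $wy\le\gamma_F(w)+1$.

If $\|w\|_\infty\ge2$, choose $\chi$ as in (1) for $J:=\{j\notin F_0\mid w_j\text{ odd}\}$. Extend it by $1$ on the other odd entries and by $0$ on the even entries. The vectors $w^\pm:=(w\pm\chi)/2$ are nonnegative and integral, and $\ell(w^\pm)<\ell(w)$. By nonnegativity, each $\gamma_F(w^\pm)$ is attained at a subsystem of the form $S(x)\setminus F_0$. Thus $\gamma_F(w^\pm)\le(\gamma_F(w)+\Delta)/2$. Adding the inductive inequalities for $w^+$ and $w^-$ yields (2).

Now $\Delta$ applications of Lemma 1 prove the claim. Apart from $y\ge0$, the facets of $P_{FS}(\Sigma)$ have nonnegative normals. By Cramer's rule these can be chosen integral with entries at most $m!$, so that $\ell(w)=O(m\log m)$. Taking $F=[0,1]^m$ finishes the proof. □

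## 3 Halfspaces on a Grid

From now on $q$ is a sufficiently large integer. Let $G:=[q]^n$, and let $E$ be the set of pairs $(g',g)$ of points of $G$ with $g-g'=(1,0,\dots,0)$. We call these pairs *edges*. They form $q^{n-1}$ disjoint paths, the *rows* of the grid. Put
$$N:=|E|=(q-1)q^{n-1},\qquad r:=(-q,1,0,\dots,0)\in\mathbb R^n.$$

### 3.1 A large determinant

The following estimate belongs to the lower bound theory of Beck (see [4]) and Alexander [2]. Chazelle [6] used estimates of this kind to obtain spectral bounds for incidence matrices of halfplanes. A proof is included in the appendix.

**Lemma 2.** *There are a constant $\kappa=\kappa(n)>0$ and a probability distribution on closed halfspaces $H\subset\mathbb R^n$ such that, for all $z\in\mathbb R^G$,*
$$\mathbb E\Big(\sum_{g\in G\cap H}z_g\Big)^2\ge\frac{\kappa}{q}\,\|z\|_2^2.$$

The *crossing matrix* $M\in\{0,\pm1\}^{E\times[N]}$ of affine functions $h_1,\dots,h_N$ has entries
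$$M_{(g',g),j}:=\mathbf 1[h_j(g)>0]-\mathbf 1[h_j(g')>0].$$

**Lemma 3.** *There are a number $\Gamma=\Theta(N^\alpha)$ and rational affine functions $h_1,\dots,h_N$ on $\mathbb R^n$ such that*

i. *their crossing matrix satisfies $|\det M|\ge\Gamma^N$;*

ii. *$|h_j(g)|\ge3/4$ on $G$, and the coefficient of $x_1$ in $h_j$ has absolute value at most $(n+1)!\,q^n$;*

iii. *no $h_j$ is constant in direction $r$.*

*Proof.* Let $B\in\{0,\pm1\}^{E\times G}$ be the signed incidence matrix of the edges. It has full row rank, so $\det(BB^T)\ge1$. For a random halfspace $H$ from Lemma 2, let $a:=B\mathbf 1_{G\cap H}$. Then $\mathbb E\,aa^T\succeq(\kappa/q)BB^T$. If the columns of $M$ are $N$ independent copies of $a$, expanding the determinants gives
$$\mathbb E(\det M)^2=N!\,\det(\mathbb E\,aa^T)\ge\Big(\frac{\kappa N}{\mathrm e\,q}\Big)^N.$$
Fix halfspaces $H_1,\dots,H_N$ attaining this bound, and put $\Gamma:=(\kappa N/(\mathrm e q))^{1/2}$.

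For each $j$, consider the affine functions $h$ with $h\ge1$ on $G\cap H_j$ and $h\le-1$ on $G\setminus H_j$. They form a nonempty pointed polyhedron. Let $h_j$ be one of its vertices. By Cramer's rule, its coefficients have absolute value at most $(n+1)!\,q^n$. If $h_j$ is constant in direction $r$, add $x_2/(4q)$ to it. This changes its values on $G$ by at most $1/4$. □

### 3.2 Multiples that avoid the lattice

The lattice $M\mathbb Z^N$ is sparse, so most points of space are far from it. This is the volume argument of [10]. We need exponentially many multiples of a single vector to be far from the lattice, and each entry of that vector may use only $O(\log N)$ bits. To achieve this we use fractions with random prime denominators, in the spirit of the thin sets of [1].

Choose a prime $p\in(N^7,2N^7]$ and an integer $k\in\{0,\dots,N^4-1\}$ uniformly and independently. Define
$$\varphi(\xi):=\mathbb E\exp\big(2\pi\mathrm i\,\xi\,(1+k/p)\big).$$

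**Lemma 4.** *For every real $\xi$ with $2N^4\le|\xi|\le2^N$ we have $|\varphi(\xi)|\le1/N$.*

*Proof.* Suppose that $\xi/p$ has distance at least $N^{-3}$ from $\mathbb Z$. Summing a geometric series shows that the average over $k$ has absolute value at most $1/(2N^4N^{-3})=1/(2N)$.

Every other prime $p$ divides an integer at distance less than $2N^4$ from $\xi$. There are at most $4N^4$ such integers. Each is nonzero and has absolute value at most $2^{N+1}$, so it has at most $N+1$ prime divisors. Since there are $\Omega(N^7/\log N)$ primes to choose from, this case has probability at most $1/(2N)$. □

**Proposition 1.** *There is a vector $\sigma\in\mathbb Q^E$ with entries $\sigma_e=1+k_e/p_e$, where $p_e\in(N^7,2N^7]$ and $0\le k_e<N^4$ are integers, such that*
$$\|Z\sigma+M\omega\|_1\ge\Gamma N/22$$
*for all $\omega\in\mathbb Z^N$ and all integers $Z$ with $4N^5\le Z\le2^{N/2}$.*

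*Proof.* Draw the entries of $\sigma$ independently as above. Put $D:=\Gamma/22$ and
$$\Phi(z):=\sum_{\omega\in\mathbb Z^N}\exp(-\|z+M\omega\|_1/D).$$
The Fourier transform of $\exp(-|\cdot|/D)$ is $\psi(t)=2D/(1+4\pi^2D^2t^2)$, which has integral $1$. Let $L^*:=\{\xi\mid M^T\xi\in\mathbb Z^N\}$ be the dual lattice.

Partition $\mathbb R$ into the intervals $I_j:=[(j-\frac12)/N,(j+\frac12)/N)$, $j\in\mathbb Z$. Every product of $N$ such intervals contains at most one point of $L^*$. Indeed, for two such points the integer vector $M^T(\xi-\xi')$ has all entries of absolute value less than $1$, and $M$ is nonsingular.

It follows that the continuous periodic function $\Phi$ has an absolutely convergent Fourier series. For fixed $Z$ in the stated range, Poisson summation therefore gives
$$\mathbb E\,\Phi(Z\sigma)=\frac1{|\det M|}\sum_{\xi\in L^*}\prod_{e\in E}\psi(\xi_e)\varphi(Z\xi_e)\le\Gamma^{-N}\Big(\sum_{j\in\mathbb Z}\sup_{t\in I_j}\psi(t)|\varphi(Zt)|\Big)^N.\tag{3}$$

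For $|j|\ge2$, the supremum of $\psi$ on $I_j$ is at most $N$ times the integral of $\psi$ over the neighboring interval closer to $0$. We split the last sum in (3) into three parts.

- The term $j=0$ is at most $2D$.
- For $1\le|j|\le N^2$ and $t\in I_j$, Lemma 4 applies to $Zt$. These terms add up to at most $(4D+N)/N$.
- The remaining terms add up to at most $2N\int_{N/2}^\infty\psi\le2/(\pi^2D)\le1$.

For large $q$ the sum is thus at most $4D$. If $\|Z\sigma+M\omega\|_1<DN$ for some $\omega$, then $\Phi(Z\sigma)>\mathrm e^{-N}$. By Markov's inequality, this event has probability at most $(4\mathrm eD/\Gamma)^N<2^{-N}$. There are at most $2^{N/2}$ values of $Z$, so some $\sigma$ avoids all these events. □

## 4 Systems of Large Chvátal Rank

For $K\ge1$, let $Q_K(\Sigma)$ be the polytope defined by all valid inequalities $wy\le\beta$ of $P_{FS}(\Sigma)$ with $w\in\mathbb Z^m$ and $\|w\|_\infty\le K$. The trivial bounds and all rank inequalities hold for $Q_1(\Sigma)$, so
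$$P_{FS}(\Sigma)\subseteq Q_K(\Sigma)\subseteq Q_1(\Sigma)\subseteq Q(\Sigma).$$
We construct a system for which $Q_K(\Sigma)$ has large rank even when $K$ is exponential in $N$.

### 4.1 Construction

A *condition* has the form $\phi(x)\in J$. Here $\phi$ is a nonconstant affine function, and $J$ is a union of finitely many disjoint closed intervals, which may be points or half-lines. The *inequalities of the condition* are $\phi(x)\ge\min I$ and $\phi(x)\le\max I$ for each of these intervals $I$, with infinite endpoints omitted. If there are $k$ intervals, the following hold.

**(a)** A point violates exactly $k-1$ of these inequalities if it fulfills the condition, and exactly $k$ otherwise.

**(b)** Given weights on the inequalities, the total weight satisfied by $x$ is a function of $\phi(x)$ that is constant on each interval. We call it the *profile* of the condition.

**(c)** Using real weights of arbitrary sign, the $k$ values of the profile can be prescribed up to a common additive constant. To do so, put the required difference between each interval and its predecessor on the inequality $\phi(x)\ge\min I$, and put weight $0$ elsewhere.

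Fix $h_1,\dots,h_N$ and $M$ as in Lemma 3, and $\sigma$ as in Proposition 1. Move each $g\in G$ in the first coordinate to a point $x^g$, determined by
$$x^g_1=1\ \text{ if }g_1=1,\qquad x^g_1-x^{g'}_1=\sigma_e\ \text{ for }e=(g',g)\in E.$$
Then $0\le x_1^g-g_1\le qN^{-3}$. By Lemma 3(ii), for large $q$ the number $h_j(x^g)$ has the sign of $h_j(g)$ and absolute value at least $1/2$. Define
$$v(x):=x_2+qx_3+\dots+q^{n-2}x_n,\qquad u(x):=x_1+q\,v(x),$$
and put $V:=v(G)$ and $u_g:=u(x^g)$. Different rows have different positive integer values of $v$, and $u_g-u_{g'}=\sigma_e$ for $e=(g',g)$.

Next we record a short additive derivation of each $\sigma_e$. Fix $e$, and write $p:=p_e$, $\tau:=k_e/p_e$ and $L:=\lfloor\log p\rfloor$. The binary digits of $p$ give integers
$$p_0=1,\qquad p_j=2p_{j-1}+\beta_j\quad(\beta_j\in\{0,1\}),\qquad p_L=p.$$
Let $t_j:=\langle p_j\tau\rangle$, where $\langle\cdot\rangle$ denotes the fractional part. Then
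$$t_0=\tau,\qquad t_j=\big\langle\langle2t_{j-1}\rangle+\beta_j\tau\big\rangle,\qquad t_L=0.\tag{4}$$
Let $T_0\subset[0,2)$ consist of $0$, $1$ and, for all $e$ and $j$, the numbers
$$\tau,\quad1+\tau,\quad2t_{j-1},\quad\langle2t_{j-1}\rangle,\quad\langle2t_{j-1}\rangle+\beta_j\tau,\quad t_j.$$
The set $T:=T_0\cup\{u_g\mid g\in G\}$ has $O(N\log N)$ elements.

Let $R$ be an integer that is sufficiently large in terms of all the preceding data. The system $\Sigma$ consists of the inequalities of the following conditions:

1. $u(x)\in T$;
2. $v(x)\in V\cup(R+T)$;
3. $u(x)+v(x)\in(-\infty,R/2]\cup(R+T)$;
4. $x_1\in(-\infty,-R]\cup[1,q+\frac12]$;
5. $x_2\in[1,q]\cup[R/2,\infty)$, and $x_i\in[q]$ for each $i\ge3$;
6. $h_j(x)\in(-\infty,-\frac12]\cup[\frac12,\infty)$ for each $j\in[N]$.

This system is rational and infeasible. It has at most $C_0N\log N$ inequalities, for a constant $C_0=C_0(n)$. Given a large $m$, we take the largest $q$ with $C_0N\log N\le m$. We then reach exactly $m$ inequalities by adding conditions $x_2\in[-j,\infty)$, $j=1,2,\dots$, which follow from condition 5. Thus
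$$N=\Theta(m/\log m),\qquad m\le N^2.$$

### 4.2 The face of maximum feasible subsystems

Let $X$ be the set of points fulfilling all conditions.

**Lemma 5.** *The set $X$ consists of the points $x^g$, $g\in G$, and of the* sum points, *given by*
$$u(x)=s,\qquad v(x)=R+t,\qquad x_3,\dots,x_n\in[q],\qquad\text{where } s,\,t,\,s+t\in T.$$
*Each $h_j$ has constant sign on the sum points. The feasible subsystems of maximum cardinality are the sets $S(x)$, $x\in X$.*

*Proof.* The points $x^g$ fulfill all conditions. Each sum point equals $Rr$ plus a vector from a finite set independent of $R$. For large $R$ it therefore has $x_1\le-R$ and $x_2\ge R/2$. By Lemma 3(iii), it also fulfills condition 6, with signs independent of the sum point. Conditions 1–3 hold by definition.

Conversely, let $x\in X$. If $v(x)\in R+T$, then conditions 1, 3 and 5 make $x$ a sum point. Suppose that $v(x)\in V$. For large $R$ we have $x_1=u(x)-qv(x)>-R$ and $x_2\le v(x)<R/2$. Since $x_2$ is an integer, $(x_2,\dots,x_n)\in[q]^{n-1}$. Moreover, $u(x)$ lies in $[qv(x)+1,\,qv(x)+q+\frac12]$. The only elements of $T$ in this interval are the numbers $u_g$ of the corresponding row. Hence $x=x^g$ for some $g$.

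The last assertion follows from (a). □

For $w\in\mathbb R^m$ write $w[x]:=\sum_{i\in S(x)}w_i$. This is the sum of the profiles of all conditions at $x$. Let $f_1,f_2,f_3$ be the profiles of conditions 1–3. We use the following linear forms in $w$:
$$Z:=f_1(1)-f_1(0),\qquad\eta(t):=f_1(t)-f_1(0)-tZ\quad(t\in T).$$
Thus $\eta$ measures the deviation of $f_1$ from an affine function, and $\eta(0)=\eta(1)=0$. Further, let $\omega_j$ be the value of the profile of the $j$th condition in 6 on its upper interval minus the value on its lower interval.

If $w$ is integral, then so are $Z$ and $\omega$. We can write $Z=dw$ with $d\in\{0,\pm1\}^m$. Along an edge $e=(g',g)$ only the profiles of conditions 1 and 6 can change, so
$$w[x^g]-w[x^{g'}]=(Z\sigma+M\omega)_e+\eta(u_g)-\eta(u_{g'}).\tag{5}$$

Let $F^*$ be the face of $P_{FS}(\Sigma)$ on which $\sum_iy_i$ is maximal.

**Lemma 6.** *If $y\in F^*$ and $\varepsilon\ne0$, then $y+\varepsilon d\notin P_{FS}(\Sigma)$.*

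*Proof.* Using (c), choose a real weight vector $w^*$ whose profiles, up to additive constants, satisfy
$$f_1(t)=t,\qquad f_2(R+t)=t,\qquad f_3(R+t)=-t\qquad(t\in T).$$
Require also that $\omega=-M^{-1}\sigma$, and give weight $0$ to the inequalities of conditions 4 and 5 and to the added ones.

Then $w^*[x]$ is constant on the sum points. Since $Z=1$ and $\eta\equiv0$, equation (5) shows that it is constant on each row. The values of $f_2$ on $V$ are still free, and we choose them to make all these constants equal. By Lemma 5, $w^*$ is then constant on $F^*$, while $dw^*=1$.

By (a), the all-ones weight vector has $Z=0$, that is, $\sum_id_i=0$. So if $y+\varepsilon d$ belonged to $P_{FS}(\Sigma)$, it would belong to $F^*$. This contradicts $w^*(y+\varepsilon d)\ne w^*y$. □

The next result shows that integer vectors of moderate size are poor at detecting a displacement in direction $d$. Put $\gamma(w):=\max\{wy\mid y\in P_{FS}(\Sigma)\}$ and
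$$\rho:=\Gamma/572,\qquad\varepsilon_0:=1/(8N^5).$$
For large $q$ we have $2\le\rho\le2^{N/8}$.

**Proposition 2.** *There is a point $y^0\in F^*$ such that every $w\in\mathbb Z^m$ with $dw\le2^{N/2}$ satisfies*
$$\gamma(w)-wy^0\ge\min\{\rho,\ \varepsilon_0\,dw\}.$$

*Proof.* Say that a linear form in $w$ has *cost at most $C$* if it can be written as $\sum_{x\in X}\lambda_xw[x]$ with $\sum_x\lambda_x=0$ and $\sum_x|\lambda_x|\le C$. Costs are subadditive and scale with the absolute value of a factor. We first show that each form $(Z\sigma+M\omega)_e$ has cost at most $26$.

For $s,t,s+t\in T$, let $x(s,t)$ be the corresponding sum point with $x_3=\dots=x_n=1$. Up to a term independent of $s$ and $t$, its value $w[x(s,t)]$ equals $f_1(s)+f_2(R+t)+f_3(R+s+t)$. Therefore
$$\eta(s)+\eta(t)-\eta(s+t)=w[x(s,t)]-w[x(s+t,0)]-w[x(0,t)]+w[x(t,0)],\tag{6}$$
and this form has cost at most $4$.

Suppose in addition that $s,t<1$ and $\langle s+t\rangle\in T$. Then $\eta(s)+\eta(t)-\eta(\langle s+t\rangle)$ has cost at most $8$: if $s+t\ge1$, apply (6) once more, to $\langle s+t\rangle$ and $1$.

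Now fix $e=(g',g)$ and consider its sequence (4). Each step consists of two additions modulo $1$, so
$$\delta_j:=\eta(t_j)-2\eta(t_{j-1})-\beta_j\eta(\tau)$$
has cost at most $16$. Solving this recurrence gives
$$0=\eta(t_L)=p\,\eta(\tau)+\sum_{j=1}^L2^{L-j}\delta_j.$$
Since $2^L\le p$, the form $\eta(\tau)$ has cost at most $16$. By (6), $\eta(\sigma_e)=\eta(1+\tau)$ has cost at most $20$, and $\eta(u_g)-\eta(u_{g'})$ has cost at most $24$. Equation (5) now gives the bound $26$.

Let $\lambda_{e,x}$ be the coefficients of these representations. Put $\mu_x:=\sum_e|\lambda_{e,x}|$ and $\mu:=\sum_x\mu_x$, so that $0<\mu\le26N$. Define
$$y^0:=\sum_{x\in X}\frac{\mu_x}{\mu}\,\mathbf 1_{S(x)}\in F^*.$$
Since $w[x]\le\gamma(w)$ for all $x$, we obtain
$$\|Z\sigma+M\omega\|_1=\sum_e\Big|\sum_x\lambda_{e,x}\big(w[x]-\gamma(w)\big)\Big|\le\sum_x\mu_x\big(\gamma(w)-w[x]\big)\le26N\big(\gamma(w)-wy^0\big).$$

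Let $w$ be integral. If $4N^5\le Z\le2^{N/2}$, then Proposition 1 gives $\gamma(w)-wy^0\ge\Gamma/(22\cdot26)=\rho$. If $0<Z<4N^5$, apply this bound to $kw$, where $k:=\lceil4N^5/Z\rceil\le8N^5/Z$. It yields $\gamma(w)-wy^0\ge\rho/k\ge\varepsilon_0Z$. If $Z\le0$, the assertion holds because $y^0\in P_{FS}(\Sigma)$. □

### 4.3 A point that survives many rounds

We follow the points $y(\varepsilon):=y^0+\varepsilon d$ through successive closures. This way of bounding the rank goes back to [8]. Its combination with Diophantine properties of a normal vector is due to Rothvoß and Sanità [15].

**Lemma 7.** *Let $Q\supseteq P_{FS}(\Sigma)$ be a rational polytope, and let $\rho\,2^{-N/2}\le\varepsilon\le\varepsilon_0$. If $y(\varepsilon)\in Q$, then $y(\varepsilon')\in Q'$ for $\varepsilon':=(1-1/\rho)\varepsilon$.*

*Proof.* Let $w\in\mathbb Z^m$, $Z:=dw$ and $\beta:=\max_{y\in Q}wy$. If $\varepsilon'Z\le\gamma(w)-wy^0$, then $wy(\varepsilon')\le\gamma(w)\le\lfloor\beta\rfloor$.

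Otherwise $Z>0$, and we claim that $\varepsilon Z\ge\rho$. This is immediate if $Z>2^{N/2}$. If $Z\le2^{N/2}$, it follows from Proposition 2, which gives $\min\{\rho,\varepsilon_0Z\}<\varepsilon Z\le\varepsilon_0Z$. Hence
$$wy(\varepsilon')=wy(\varepsilon)-\varepsilon Z/\rho\le\beta-1\le\lfloor\beta\rfloor.\qquad\square$$

**Theorem 4.** *For every $n\ge2$ there is a constant $c>0$ with the following property. For all sufficiently large $m$ there is an infeasible system $\Sigma$ of $m$ rational inequalities in $n$ variables such that $Q_K(\Sigma)$ has Chvátal rank at least*
$$c\,(m/\log m)^{3/2-1/(2n)}$$
*whenever $1\le K\le2^{cm/\log m}$. The same bound holds for $Q(\Sigma)$.*

*Proof.* Take the system of Section 4.1. Since $N=\Theta(m/\log m)$, it suffices by monotonicity to prove a bound $\Omega(N^{1+\alpha})$ for $K:=2^{N/8}$.

Put $\bar\varepsilon:=2^{-N/4}\le\varepsilon_0$. An integer vector with $\|w\|_\infty\le K$ has $dw\le mK\le2^{N/4}$. If $dw\ge0$, Proposition 2 gives
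$$\bar\varepsilon\,dw\le\min\{1,\varepsilon_0\,dw\}\le\gamma(w)-wy^0.$$
Thus $wy(\bar\varepsilon)\le\gamma(w)$, and this inequality is obvious if $dw<0$. Hence $y(\bar\varepsilon)\in Q_K(\Sigma)$.

For $0\le t\le\rho N/16$ we have
$$(1-1/\rho)^t\,\bar\varepsilon\ge4^{-t/\rho}\,\bar\varepsilon\ge2^{-3N/8}\ge\rho\,2^{-N/2}.$$
By Lemma 7 and induction, $Q_K(\Sigma)^{(t)}$ contains $y\big((1-1/\rho)^t\bar\varepsilon\big)$ for every integer $t$ in this range. By Lemma 6, none of these points lies in $P_{FS}(\Sigma)$. The rank therefore exceeds $\rho N/16=\Omega(N^{1+\alpha})$. □

Combining Theorems 3 and 4, we obtain:

**Corollary 1.** *For fixed $n\ge2$, the largest Chvátal rank of the IIS relaxation of a system of $m$ inequalities in $n$ variables is $m^{3/2-1/(2n)+o(1)}$. This remains true if all rank inequalities are added to the relaxation.*

Taking $n=2$ and replacing $y$ by $\mathbf 1-y$ gives a statement about set covering.

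**Corollary 2.** *For all large $m$ there is a $0/1$ matrix $B$ with $m$ columns and at most three ones per row such that $\{z\in[0,1]^m\mid Bz\ge\mathbf 1\}$ has Chvátal rank $\Omega\big((m/\log m)^{5/4}\big)$.*

## 5 Concluding Remarks

The assumption $n\ge2$ is necessary. With one variable, the IISs are the edges of a bipartite graph between lower and upper bounds, so $Q(\Sigma)$ is integral. A second variable raises the worst-case rank from $0$ to $m^{5/4+o(1)}$. In every fixed dimension the exponent stays below $3/2$, whereas general polytopes in the cube reach $2$ [15].

Theorem 4 is a worst-case statement, and the choices in Section 3 are probabilistic. It does not diminish the practical value of the facets found in [3, 12]. It shows that extending their list by inequalities with small coefficients cannot improve the worst-case rank by more than a polylogarithmic factor.

A factor of $(\log m)^{2+\alpha}$ remains between our bounds. Is the true order $m^{1+\alpha}$? Can systems of this rank be given explicitly? How many rounds are needed in fixed dimension to obtain only the optimal value of the unweighted problem?

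## Appendix

*Proof of Lemma 2.* Put $W:=\sqrt n\,(q+1)$ and $\delta:=1/(2\sqrt n)$. Let $H:=\{x\mid\theta x\le t\}$, where $\theta$ is uniform on the unit sphere and $t$ is independent and uniform in $[-W,W]$. Define
$$F_\theta(t):=\sum_{g:\ \theta g\le t}z_g,\qquad\hat z(\xi):=\sum_{g\in G}z_g\exp(-2\pi\mathrm i\,\xi g).$$

The function $D_\theta(t):=F_\theta(t+\delta)-F_\theta(t-\delta)$ vanishes for $|t|>W-\delta$. Hence
$$\int_{\mathbb R}D_\theta^2\le4\int_{-W}^WF_\theta^2.$$
Its Fourier transform at $s$ is $\hat z(s\theta)\sin(2\pi\delta s)/(\pi s)$, and $\sin(2\pi\delta s)/(\pi s)\ge\delta$ for $0<s\le\sqrt n/2$. By Plancherel's theorem,
$$4\int_{-W}^WF_\theta^2\ge\delta^2\int_0^{\sqrt n/2}|\hat z(s\theta)|^2\,ds\ge\delta^2\Big(\frac2{\sqrt n}\Big)^{n-1}\int_0^{\sqrt n/2}|\hat z(s\theta)|^2s^{n-1}\,ds.$$

Averaged over $\theta$, the right-hand side is a positive constant, depending only on $n$, times the integral of $|\hat z|^2$ over the ball of radius $\sqrt n/2$. This ball contains the cube $[-\frac12,\frac12]^n$, over which the integral equals $\|z\|_2^2$. Dividing by $8W=O(q)$ proves the lemma. □

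## References

[1] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz, and E. Szemerédi, *Construction of a thin set with small Fourier coefficients*, Bull. London Math. Soc. **22** (1990), pp. 583–590.

[2] R. Alexander, *Geometric methods in the study of irregularities of distribution*, Combinatorica **10** (1990), pp. 115–136.

[3] E. Amaldi, M. E. Pfetsch, and L. E. Trotter, Jr., *On the maximum feasible subsystem problem, IISs and IIS-hypergraphs*, Math. Program. **95** (2003), pp. 533–554.

[4] J. Beck and W. W. L. Chen, *Irregularities of Distribution*, Cambridge University Press, 1987.

[5] D. Bremner and D. Chen, *A branch and cut algorithm for the halfspace depth problem*, arXiv:0910.1923, 2009.

[6] B. Chazelle, *A spectral approach to lower bounds with applications to geometric searching*, SIAM J. Comput. **27** (1998), pp. 545–556.

[7] V. Chvátal, *Edmonds polytopes and a hierarchy of combinatorial problems*, Discrete Math. **4** (1973), pp. 305–337.

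[8] V. Chvátal, W. Cook, and M. Hartmann, *On cutting-plane proofs in combinatorial optimization*, Linear Algebra Appl. **114/115** (1989), pp. 455–499.

[9] F. Eisenbrand and A. S. Schulz, *Bounds on the Chvátal rank of polytopes in the 0/1-cube*, Combinatorica **23** (2003), pp. 245–261.

[10] L. Lovász, J. Spencer, and K. Vesztergombi, *Discrepancy of set-systems and matrices*, European J. Combin. **7** (1986), pp. 151–160.

[11] J. Matoušek, *Tight upper bounds for the discrepancy of half-spaces*, Discrete Comput. Geom. **13** (1995), pp. 593–601.

[12] M. Parker, *A set covering approach to infeasibility analysis of linear programming problems and related issues*, PhD thesis, University of Colorado at Denver, 1995.

[13] M. Parker and J. Ryan, *Finding the minimum weight IIS cover of an infeasible system of linear inequalities*, Ann. Math. Artificial Intelligence **17** (1996), pp. 107–126.

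[14] M. E. Pfetsch, *Branch-and-cut for the maximum feasible subsystem problem*, SIAM J. Optim. **19** (2008), pp. 21–38.

[15] T. Rothvoß and L. Sanità, *0/1 polytopes with quadratic Chvátal rank*, Oper. Res. **65** (2017), pp. 212–220.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
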